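\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\bar\Lambda}
\newcommand{\bx}{\bar x}
\newcommand{\tm}{\widetilde m}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[The information threshold of CBO methods]{The information threshold and the limit consensus\\ of CBO methods with stochastic rate of information}
\author{Claude}
\date{Autonomous unpublished manuscript}
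\keywords{Consensus-Based Optimization, stochastic information rate, finite swarms, phase transition, informed minority}

\begin{document}

\begin{abstract}
We determine how much information a finite swarm needs in Consensus-Based Optimization with stochastic rate of information, and where the swarm ends up as $t\to\infty$. Let $\varsigma$ be the noise strength, $d\ge2$ the dimension, $n$ the inverse temperature, and $\theta=2-d+2/\varsigma^2>2$. If $N$ agents share a small information level $\lambda$, the critical level is $N^{-1/\theta}$, up to logarithmic factors. Below it, the swarm collapses onto its initial barycenter, however large $n$ is. Above it, the swarm heads for the global minimizer across all energy barriers, and reaches consensus when its energy drops to $\theta\log(1/\lambda)/n$. Under a further bound on the noise, a single fully informed agent can also lead an arbitrarily large uninformed crowd, and the stopping energy is then $2\log N/n$.
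\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO), introduced in \cite{PTTM,CCTT}, minimizes a nonconvex energy $\cE\colon\R^d\to\R$ without using derivatives. A swarm of agents drifts towards a Gibbs average of its own positions, and each agent explores with a noise that vanishes as consensus forms. The method succeeds if the swarm finds the minimizer before it collapses.

Fornasier, Klock, and Riedl \cite{FKR} proved that a large swarm is close to the minimizer at a suitable finite time. Convergence in mean square was obtained in \cite{BRV}, and the assumption that the minimizer lies in the initial support was removed in \cite{FS}. Less is known on an infinite horizon. Consensus formation for finitely many agents is studied in \cite{HJK,GHN}, and the limit point has been estimated for well-prepared data \cite{CCTT,HJK} and in one dimension without noise \cite{CK}. The uniform-in-time mean-field limit of \cite{GHKV} requires a noise that is very small in terms of the inverse temperature. The long-time results of \cite{HKS,BDP,FHKM} concern modified dynamics whose noise never vanishes.

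Almi, Baldi, Morandotti, and Solombrino \cite{ABMS} gave each agent an evolving \emph{rate of information} $\Lambda^i_t\in[0,1]$. An informed agent follows the Gibbs mean $f_t$, and an uninformed one follows the barycenter $m_t$. With independent Brownian motions $B^1,\dots,B^N$, the system is
\begin{equation}\label{e:system}
\di X^i_t=v^i_t\,\di t+\varsigma|v^i_t|\,\di B^i_t,\qquad v^i_t=\Lambda^i_tf_t+(1-\Lambda^i_t)m_t-X^i_t,
\end{equation}
where
\[
m_t=\frac1N\sum_{i=1}^NX^i_t,\qquad f_t=\sum_{i=1}^N\omega^i_tX^i_t,\qquad \omega^i_t=\frac{e^{-n\cE(X^i_t)}}{\sum_je^{-n\cE(X^j_t)}}.
\]
We normalize the global minimizer to be $0$, with $\cE(0)=0$. The main conclusion of \cite{ABMS} is that, for $\varsigma^2d<2$, any positive amount of information suffices. This is proved for the mean-field equation, at one finite time, for $n$ beyond an unspecified bound, with $0$ in the initial support, and for dynamics of $\Lambda$ in which uninformed agents always gain information.

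This leaves open how little information an actual swarm can afford, and at which point it finally agrees. We answer both questions for \eqref{e:system}, letting $t\to\infty$ first and $N\to\infty$ afterwards. The initial law need not charge a neighborhood of $0$. Let $\bx$ be its barycenter and set
\begin{equation}\label{e:theta}
\theta:=2-d+\frac2{\varsigma^2},
\end{equation}
so that $\varsigma^2d<2$ is the same as $\theta>2$. Our main results are the following.
\begin{itemize}
\item[$(i)$] \emph{Collapse} (Theorem~\ref{t:collapse}). If $\sum_i(\Lambda^i_t)^\theta=o((\log N)^{-\theta})$ uniformly in time, the swarm reaches consensus at $\bx+o(1)$, for every energy and every $n$. This is the case when all rates are $o(N^{-1/\theta}/\log N)$.
\item[$(ii)$] \emph{Success, and the limit point} (Theorem~\ref{t:main}). Let the rates be arbitrary adapted processes with average at least $\lambda$ and maximum $O(\lambda)$. Suppose that $\lambda\to0$ exceeds $N^{-1/\theta}$ by a logarithmic factor, and that $n\le e^{1/\lambda}$. Then the swarm reaches consensus within $o(1)$ of the first point of the segment from $\bx$ to $0$ at which
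\[
\cE\le\frac{\theta\log(1/\lambda)}n,
\]
provided this level is crossed transversally. It thus finds the global minimizer when $n\gg\log(1/\lambda)$, and its final energy is then $(\theta+o(1))\log(1/\lambda)/n$.
\item[$(iii)$] \emph{One informed agent} (Theorem~\ref{t:leader}). Let $\Lambda^1\equiv1$ and $\Lambda^j\equiv0$ for $j\ge2$, and let $\varsigma$ be small in terms of $\nabla^2\cE(0)$. Then the swarm reaches consensus within $o(1)$ of the first point of the same segment at which $\cE\le2\log N/n$, with the same proviso.
\end{itemize}
Shared information must therefore add up to about $N^{1-1/\theta}$, whereas one unit suffices if one agent holds it. Couzin, Krause, Franks, and Levin \cite{CKFL} observed, in simulations of a different model, that larger groups need a smaller informed fraction. Leader--follower optimizers at the kinetic level appear in \cite{AFT}. Since we impose no equation on $\Lambda$, results $(i)$ and $(ii)$ include the noisy rates proposed in the outlook of \cite{ABMS}.

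The mechanism is as follows. An agent with a fixed target multiplies its distance from it by $1/\lambda$ with probability $\lambda^\theta$. While $f_t\approx0$, the barycenter moves at a speed of order $\lambda$, so the agents lag behind their targets by about $\lambda$ and their noise stays on. This produces about $N\lambda^\theta$ \emph{scouts} at macroscopic distance. The scouts near $0$ in turn keep $f_t\approx0$, as long as their weight $\lambda^\theta$ exceeds the weight $e^{-n\cE(m_t)}$ of the crowd. In $(iii)$, the leader moves the crowd at speed $1/N$ and is attracted to it at speed $Ne^{-n\cE(m_t)}$, which explains the factor $2$.

The number $\theta$ is the critical moment exponent of CBO computed in \cite{FRRS}, where the resulting heavy tails motivate a truncation of the noise. Power laws created by multiplicative noise with a small source go back to Kesten and Goldie \cite{Kesten,Goldie}. Our task is to show that this tail sustains itself in the interacting system for times of order $1/\lambda$ and longer, and then switches off for good.

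\medskip
\noindent\textbf{Outlook.} The following questions are not settled here.
\begin{itemize}
\item What happens inside the logarithmic window around $N^{-1/\theta}$?
\item Does $\sum_i(\Lambda^i)^\theta$ also govern success for information profiles between those of $(ii)$ and $(iii)$?
\item Is the additional bound on the noise in $(iii)$ necessary?
\end{itemize}

\section{Preliminaries}

\subsection{Notation and assumptions}
We fix $d\ge2$ and $\varsigma>0$ with $\varsigma^2d<2$. With $\theta$ as in \eqref{e:theta}, we set
\[
\beta:=\frac{\varsigma^2\theta}2=1-\frac{\varsigma^2(d-2)}2\in(0,1],\qquad \kappa:=\frac{\beta^2}{2\varsigma^2}=\frac{\beta\theta}4 .
\]
We write $B_s(x)$ for open balls and $B_s=B_s(0)$. The following assumptions are always in force.
\begin{itemize}
\item[$(E1)$] $\cE\in C(\R^d)\cap C^1(\R^d\setminus\{0\})$, $\cE(0)=0<\cE(x)$ for $x\ne0$, and $\cE(x)\to\infty$ as $|x|\to\infty$.
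\item[$(E2)$] $\cE(x)/\cE_0(x)\to1$ as $x\to0$, where $\cE_0\in C^1(\R^d\setminus\{0\})$ is positive and positively homogeneous of some degree $\nu>0$.
\item[$(X)$] The $X^i_0$ are i.i.d. Their law has a finite moment of order $\theta$, is not a Dirac mass, and has barycenter $\bx\ne0$.
\end{itemize}
Condition $(E2)$ holds at any nondegenerate $C^2$ minimum. Nothing is assumed about other local minima.

We consider any solution of \eqref{e:system} on a filtered space satisfying the usual conditions, with $(B^1,\dots,B^N)$ an $(\cF_t)$-Brownian motion and $\Lambda^i$ progressively measurable. Since $|f_t|\le\max_i|X^i_t|$, a solution exists by classical theory if, for instance, $\cE$ is locally Lipschitz and the $\Lambda^i$ solve Lipschitz equations preserving $[0,1]$.

The parameter $n>0$ and the rates may depend on $N$, while $d,\varsigma,\cE$ and the initial law do not. Constants $c,C>0$ are independent of $N$, and inequalities are meant for large $N$. We write \emph{w.h.p.} for ``with probability tending to one as $N\to\infty$''. By the law of large numbers we may assume that $m_0\to\bx$, that $\frac1N\sum_i|X^i_0|^\theta\le C$, and that
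\begin{equation}\label{e:initial}
c\le|X^i_0-m_0|\le C\quad\text{for at least $cN$ indices $i$.}
\end{equation}

\begin{definition}
The swarm \emph{settles at} $x$ if, for every $\eps>0$, w.h.p.\ all the $X^i_t$ converge as $t\to\infty$ to a common limit $X_\infty$ with $|X_\infty-x|\le\eps$.

For $h\in[0,\infty]$ let $x_h:=s_h\bx$, where $s_h:=\max\{s\in[0,1]:\cE(s\bx)\le h\}$. The level $h$ is \emph{regular} if $h=0$, or $h>\cE(\bx)$, or $x_h\cdot\nabla\cE(x_h)>0$.
\end{definition}

By Sard's lemma in one variable, almost every level is regular. If $0<h<\cE(\bx)$ is regular, then
\begin{equation}\label{e:segment}
\cE(s\bx)-h\ge c(s-s_h)\qquad\text{for }s\in[s_h,1].
\end{equation}

For an It\^o process $S$ we denote its drift by $\cD S$. Let $S\ge0$, let $\sigma\le\tau\le\infty$ be stopping times, and suppose that $\cD S\le a-b$ on $[\sigma,\tau)$ with $a,b\ge0$. Optional stopping gives, on $\{\sigma<\infty\}$ and for $x>0$,
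\begin{equation}\label{e:super}
\max\Big\{x\,\PP\Big(\sup_{[\sigma,\tau]}S\ge x\,\Big|\,\cF_\sigma\Big),\ \E\Big[\int_\sigma^\tau b\,\di t\,\Big|\,\cF_\sigma\Big]\Big\}\le S_\sigma+\E\Big[\int_\sigma^\tau a\,\di t\,\Big|\,\cF_\sigma\Big].
\end{equation}
Moreover, $S_{t\wedge\tau}$ converges as $t\to\infty$ if the right-hand side is finite. If instead $\cD S\le(a-b)S$ and $0<p\le1$, then \eqref{e:super} holds with $S^p,paS^p,pbS^p$ in place of $S,a,b$. To see this, apply It\^o's formula to the concave function $(S+\eps)^p$ and let $\eps\downarrow0$. We call this the \emph{concave form} of \eqref{e:super}.

\subsection{A moment estimate}
Put $Z^i=X^i-m$, $g=f-m$, and $\bL=\frac1N\sum_i\Lambda^i$. Then $v^i=\Lambda^ig-Z^i$ and
\begin{equation}\label{e:mean}
\di m=\bL g\,\di t+\di M,\qquad \di M=\frac\varsigma N\sum_j|v^j|\,\di B^j .
\end{equation}
Given $q\in[2,\theta)$, we set
\[
U=\Big(\frac1N\sum_i|Z^i|^q\Big)^{1/q},\qquad \ell=\Big(\frac1N\sum_i(\Lambda^i)^q\Big)^{1/q}|g|\ \ge\bL|g|,\qquad\gamma=\frac{\varsigma^2(\theta-q)}2\in(0,1).
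\]
We write $\langle M\rangle$ for the trace of the quadratic variation of $M$.

\begin{lemma}\label{l:moment}
We have $\frac{\di}{\di t}\langle M\rangle\le2(U+\ell)^2/N$ and, with $c,C$ depending on $q$,
\begin{equation}\label{e:moment}
\cD U^q\le qU^{q-2}\big(-\gamma U^2+4U\ell+\ell^2\big)\le-cU^q+C\ell^q .
\end{equation}
\end{lemma}

\begin{proof}
By Minkowski's inequality, $\frac1N\sum_i|v^i|^q\le(U+\ell)^q$. This gives the first claim. The noise of $Z^i$ has covariance $\varsigma^2s_i^2\,\mathrm{Id}$, where $s_i^2=(1-\frac2N)|v^i|^2+N^{-2}\sum_j|v^j|^2$. Since $\frac{\varsigma^2}2(d+q-2)=1-\gamma$, It\^o's formula gives
\begin{equation}\label{e:single}
\cD|Z^i|^q=q|Z^i|^{q-2}\big(-|Z^i|^2+(\Lambda^i-\bL)\,Z^i\cdot g+(1-\gamma)s_i^2\big).
\end{equation}
By H\"older's inequality, the average over $i$ is at most $qU^{q-2}(-U^2+2U\ell+(1-\gamma)(U+\ell)^2)$. This proves the first inequality in \eqref{e:moment}, and Young's inequality gives the second.
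\end{proof}

\subsection{Estimates on the Gibbs mean}
The next lemma is deterministic. Its two parts are scale-invariant versions of \cite[Lemma~3.3]{CCTT} and of the quantitative Laplace principle of \cite{FKR}. For $\delta>0$ set
\[
N_{\rm near}=\#\{i:|X^i|\le\delta|m|\},\qquad N_{\rm far}=\#\{i:|X^i-m|\ge\delta|m|\}.
\]
These count the agents near the minimizer and those far from the barycenter.

\begin{lemma}\label{l:gibbs}
Let $R,A,\eps>0$ and $\eta\in(0,1)$.
\begin{itemize}
\item[$(a)$] If $|m|+U\le R$, then $|f|\le C_R(|m|+U)$, for all $n$ and $N$.
\item[$(b)$] There are $\delta,c_0,H_0>0$, independent of $n$ and $N$, such that $|f|\le\eps|m|$ whenever
\[
|m|\le R,\quad U\le A|m|,\quad H:=n\cE(m)\ge H_0,\quad N_{\rm near}\ge Ne^{-(1-\eta)H},\quad N_{\rm far}\le e^{c_0H}N_{\rm near}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\underline\cE(s)=\min_{|x|\ge s}\cE$ and $\overline\cE(s)=\max_{|x|\le s}\cE$. There is $A'$ such that, for $s\le2R$,
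\begin{equation}\label{e:growth}
cs^\nu\le\underline\cE(s)\le\overline\cE(s)\le Cs^\nu,\qquad\underline\cE(A's)\ge\overline\cE(s).
\end{equation}
Moreover, $\cE(y)/\cE(x)\to1$ as $|y-x|/|x|\to0$, uniformly for $0<|x|\le R$. These facts follow from $(E2)$ near the origin and from $(E1)$ away from it.

$(a)$ Let $S=|m|+U$. At least half of the agents satisfy $|X^i|\le2S$. Hence every agent outside $B_{2A'S}$ has weight at most $2/N$, and $|f|\le2A'S+2S$.

$(b)$ Choose $c_0<\eta/3$, and then $\delta$, so that for all $0<|x|\le R$
\[
\underline\cE(\eps|x|/2)\ge3c_0\cE(x),\qquad\overline\cE(\delta|x|)\le c_0\cE(x),\qquad\cE\ge(1-c_0)\cE(x)\ \text{ on }B_{\delta|x|}(x).
\]
Then $\sum_je^{-n\cE(X^j)}\ge N_{\rm near}e^{-c_0H}$. Each agent in $B_{\delta|m|}(m)$ or outside $B_{A'|m|}$ has weight at most $e^{-c_0H}/N$. Among the remaining agents, those outside $B_{\eps|m|/2}$ have total weight at most $e^{-2c_0H}N_{\rm far}/N_{\rm near}\le e^{-c_0H}$. Thus $|f|\le\big(\eps/2+(1+A+A')e^{-c_0H}\big)|m|$.
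\end{proof}

\section{Collapse below the information threshold}

The first main result holds for every information profile.

\begin{theorem}\label{t:collapse}
Assume that $\big(\sum_i(\Lambda^i_t)^\theta\big)^{1/\theta}\le\eps_N$ for all $t\ge0$, where $\eps_N\log N\to0$. Then, for any choice of $n$, the swarm settles at $\bx$.
\end{theorem}

\begin{proof}
Take $q=\theta-1/\log N$, so that $\gamma=\varsigma^2/(2\log N)$. Since $|g|\le\max_i|Z^i|\le N^{1/q}U$,
\[
\ell\le\Big(\sum_i(\Lambda^i)^q\Big)^{1/q}U\le N^{1/q-1/\theta}\eps_NU\le2\eps_NU\le\frac\gamma{10}U .
\]
By \eqref{e:moment}, $\cD U^q\le-\frac{q\gamma}2U^q$. The concave form of \eqref{e:super} gives $\E\int_0^\infty(U+U^2)\,\di t\le C\log N$. Since $U_t$ converges, its limit is $0$. Furthermore,
\[
\E\int_0^\infty\bL|g|\,\di t\le C\eps_N\log N\to0,\qquad\E\langle M\rangle_\infty\le\frac{C\log N}N\to0 .
\]
By \eqref{e:mean}, $m_t$ converges almost surely, and $m_\infty-m_0\to0$ in probability.
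\end{proof}

\section{Excursions of the auxiliary systems}

We now study agents whose targets are arbitrary but confined to a small ball. In this section $J$ is an $\cF_0$-measurable set of indices, and all coefficients are progressively measurable. We start with a fixed target:
\begin{equation}\label{e:free}
\di Y=-Y\,\di t+\varsigma|Y|\,\di B .
\end{equation}

\begin{lemma}\label{l:free}
Let $\delta\in(0,1)$, $|x|=1$, and $Y_0=y\ne0$. Then
\begin{align}
\PP\Big(\sup_{s\ge t}|Y_s|\ge R\Big)&\le(|y|/R)^{\theta/2}e^{-\kappa t}&&(t\ge0,\ R>0),\label{e:upper}\\
\PP\big(Y_s\in B_\delta(x)\ \forall s\in[t+1,t+2]\big)&\ge\frac{c_\delta}{\sqrt t}\exp\Big(-\frac{(|\beta t-\log|y||+1)^2}{2\varsigma^2t}\Big)&&(t\ge1).\label{e:lower}
\end{align}
\end{lemma}

\begin{proof}
By It\^o's formula, $\log|Y_t|=\log|y|-\beta t+\varsigma b_t$, with $b$ a real Brownian motion. Hence $e^{\kappa t}|Y_t|^{\theta/2}$ is a martingale, and \eqref{e:upper} follows from \eqref{e:super}.

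The Gaussian density bounds $\PP(e^{-1}\le|Y_t|\le1)$ from below by the right-hand side of \eqref{e:lower}, up to a constant. By the Markov property, it remains to bound $\PP(Y_s\in B_\delta(x)\ \forall s\in[1,2])$ from below when $e^{-1}\le|Y_0|\le1$. The coefficients of \eqref{e:free} are smooth and nondegenerate on $\R^d\setminus\{0\}$, which is connected because $d\ge2$. By the support theorem \cite{SV}, $Y$ follows any smooth path in this set, within any accuracy, with positive probability. The probability in question is thus positive. It is lower semicontinuous in $(Y_0,x)$, and we conclude by compactness.
\end{proof}

Next we allow moving targets:
\begin{equation}\label{e:perturbed}
\di W^i=(w^i-W^i)\,\di t+\varsigma|w^i-W^i|\,\di B^i,\qquad|w^i_t|\le b .
\end{equation}
Let $Y^i$ solve \eqref{e:free} with noise $B^i$ and $Y^i_0=W^i_0$. Given $\cF_0$, the $Y^i$ are independent, although the $W^i$ need not be.

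\begin{lemma}\label{l:coupling}
Let $T\ge1$, and let $N_{\rm bad}$ be the number of $i\in J$ with $\sup_{[0,T]}|W^i-Y^i|\ge\delta$. Then
\[
\E\big[2^{N_{\rm bad}}\,\big|\,\cF_0\big]\le\exp\big(C|J|(Tb/\delta)^\theta\big),\qquad C=C(d,\varsigma).
\]
\end{lemma}

\begin{proof}
The difference $D=W^i-Y^i$ has drift $w^i-D$ and a scalar noise coefficient of modulus at most $\varsigma(|D|+b)$. Since $\frac{\varsigma^2}2(d+\theta-2)=1$, Young's inequality gives
\[
\cD|D|^\theta\le\theta\big(3b|D|^{\theta-1}+b^2|D|^{\theta-2}\big)\le T^{-1}|D|^\theta+CT^{\theta-1}b^\theta .
\]
Let $S^i_t=e\,\delta^{-\theta}\big(e^{-t/T}|D_t|^\theta+CT^{\theta-1}b^\theta(T-t)\big)$, stopped when $|D|$ reaches $\delta$. It is nonnegative and has nonpositive drift, and $S^i_T\ge1$ if $i$ is counted in $N_{\rm bad}$. Its martingale part is an integral against $B^i$ alone, so different $S^i$ have zero covariation. Therefore $\prod_{i\in J}(1+S^i_t)$ is a supermartingale. Comparing the times $0$ and $T$ proves the claim.
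\end{proof}

The last lemma shows that the noise cannot switch off in a moving crowd. The term $y$ below arises from passing to the frame of the crowd.

\begin{lemma}\label{l:launch}
Let $K\ge1$, let $u$ be an $\cF_0$-measurable unit vector, and suppose that
\[
\di z^i=(w^i-z^i+y)\,\di t+\varsigma|w^i-z^i|\,\di B^i,\qquad|w^i_t|\le3K,\quad|y_t|\le3K,\quad u\cdot y_t\ge\tfrac12 .
\]
There are $p,C_1\ge1$, depending only on $d,\varsigma,K$, such that the following holds for large $L$ and $T_1=4p\log L$. With conditional probability at least $1-L^{C_1}/|J|$, at least $L^{-C_1}|J|$ indices $i\in J$ satisfy
\[
2L^3\le|z^i_{T_1}|\le L^{C_1}(1+|z^i_0|).
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Let $A=4+4(3K+1)^2$, and set
\[
\zeta=z+Au,\quad v=w-z,\quad\rho=(1+|\zeta|^2)^{1/2},\quad F=\rho^p,\quad s=|\zeta|/\rho,\quad r=|v|/\rho .
\]
It\^o's formula gives
\[
\frac{\cD F}{pF}=\frac{\zeta\cdot(v+y)}{\rho^2}+\frac{\varsigma^2}2r^2\big(d+(p-2)s^2\big).
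\]
Note that $\zeta=Au+w-v$. If $|v|\le\frac14$, then $\rho\le C$ and $\zeta\cdot(v+y)\ge A/4-(3K+1)^2=1$. If $|v|>\frac14$, then $r\ge c$ and the first term is at least $-13Ksr$. Minimizing in $sr$, we see that the right-hand side is then at least
\[
\frac{\varsigma^2d}2c^2-\frac{(13K)^2}{2\varsigma^2(p-2)} .
\]
Here $c,C$ do not depend on $p$. We can therefore fix $p\ge3$ so large that $\cD F\ge F$ in both cases.

Let $\xi^i_t=F^i_t/F^i_0$. Since $|v|+|y|\le C\rho$, the drift and the noise coefficient of $\xi^i$ are bounded by $C\xi^i$. Hence $\E[(\xi^i_t)^4|\cF_0]\le e^{Ct}$, and $\cD(\xi^i)^2\le C_2(\xi^i)^2$ for some $C_2$. It follows that $e^{-t}\xi^i_t-1$ is bounded below, and $e^{-C_2t}(\xi^i_t)^2-1$ is bounded above, by stochastic integrals against $B^i$ of variance at most $Ce^{Ct}$. These integrals are orthogonal for different $i$. By Chebyshev's inequality, with probability at least $1-L^C/|J|$ we have at time $T_1$
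\[
\frac1{|J|}\sum_{i\in J}\xi^i\ge\frac{e^{T_1}}2,\qquad\frac1{|J|}\sum_{i\in J}(\xi^i)^2\le2e^{C_2T_1}.
\]
The indices with $\xi^i<e^{T_1}/8$ contribute at most $e^{T_1}/8$ to the first average. Those with $\xi^i>16e^{C_2T_1}$ contribute at most $1/8$. So a fraction at least $e^{-C_2T_1}/64$ of the indices satisfies $L^{4p}/8\le\xi^i\le16L^{4pC_2}$. Taking $p$-th roots gives the claim.
\end{proof}

\section{Long-time behaviour above the threshold}

We can now state the principal result of the paper.

\begin{theorem}\label{t:main}
For every $K\ge1$ there is $C_*=C_*(d,\varsigma,K)$ with the following property. Let $\lambda=\lambda_N\to0$ and $L=\log(1/\lambda)$. Assume that
\begin{equation}\label{e:shared}
\bL_t\ge\lambda\quad\text{and}\quad\max_i\Lambda^i_t\le K\lambda\qquad\text{for all }t\ge0,
\end{equation}
and that
\[
N\lambda^\theta\ge L^{C_*},\qquad n\le e^{1/\lambda},\qquad\frac{\theta L}n\to h\in[0,\infty],
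\]
where $h$ is regular. Then the swarm settles at $x_h$. If $h=0$, it settles at the global minimizer and
\[
\frac{n\,\cE(X_\infty)}{\log(1/\lambda)}\to\theta\qquad\text{in probability.}
\]
\end{theorem}

For example, \eqref{e:shared} holds if $\di\Lambda^i=(\lambda s^i_t-\Lambda^i)\,\di t$ and $\Lambda^i_0\in[\lambda,K\lambda]$, where $s^i_t\in[1,K]$ depends on the swarm in any adapted way. For Lipschitz dependence, this is a dynamics of the class in \cite{ABMS} with a weak source. We will prove the theorem with $C_*=C_1+1$.

We first rescale the energy. The notation will serve again in Section~\ref{s:leader}, so let $\Theta>0$, $L\to\infty$, and $\Theta L/n\to h$ with $h$ regular. In this section $\Theta=\theta$. Define
\[
\begin{array}{llll}
r=1,&\Psi=\Theta\cE/h,&\Gamma=\{x_h\}&\text{if }0<h\le\infty,\\[1mm]
r=(L/n)^{1/\nu},&\Psi=\cE_0,&\Gamma=\{\cE_0=\Theta\}&\text{if }h=0 .
\end{array}
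\]
Then $\Psi_N(x):=n\cE(rx)/L$ converges to $\Psi$ locally uniformly. We show that $m_t/r$ comes close to $\Gamma$, and then that it stops there. Throughout this section, $\eta>0$ is small and $q=\theta-\eta>\max\{2,\theta/2\}$.

\subsection{Motion towards the minimizer}

\begin{proposition}\label{p:approach}
Under the assumptions of Theorem~\ref{t:main}, let
\[
\sigma=\inf\{t\ge L:n\cE(m_t)\le(\theta+\eta)L\}.
\]
Then w.h.p.\ $\sigma<\infty$ and $\operatorname{dist}(m_\sigma/r,\Gamma)\le C_0\eta$, with $C_0$ independent of $\eta$. Moreover, $U_\sigma/r\to0$ in probability.
\end{proposition}

\begin{proof}
\textbf{Step 1: localization.} Fix a large $A$, set $T=L\lambda^{-2}$, and let
\[
\tau=\sigma\wedge T\wedge\inf\{t:|m_t|\ge2|\bx|\text{ or }U_t\ge A|m_t|\}.
\]
Before $\tau$, Lemma~\ref{l:gibbs}$(a)$ gives $|g|\le C|m|$. Hence
\begin{equation}\label{e:slow}
\bL|g|\le\ell\le C\lambda|m|,\qquad\tfrac{\di}{\di t}\langle M\rangle\le C|m|^2/N .
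\end{equation}
In particular $\log|m|$ has bounded coefficients, so $m\ne0$ on $[0,\tau]$.

Let $Q=U^q|m|^{-q}$. The noise coefficient of $U^q$ is at most $CU^{q-1}(U+\ell)$ in norm. By \eqref{e:moment}, \eqref{e:slow}, and the product rule,
\[
\cD Q\le-cQ+C\lambda^q+C(\lambda+N^{-1/2})(Q+\lambda^q)\le-c'Q+C\lambda^q .
\]
Since $q>2$, we have $\lambda^qT\to0$. Applying \eqref{e:super} to $Q$, and optional stopping to $e^{c'(t\wedge L)}Q_t$, we obtain
\begin{equation}\label{e:Q}
\PP(Q_\tau\ge A^q)\le CA^{-q}+o(1),\qquad\E[Q_\tau;\tau\ge L]\to0,
\end{equation}
where this $C$ is independent of $A$.

We will freeze the barycenter on time windows of length $5L/\beta$. Fix a deterministic time $s$, work on $\{s<\tau\}$, and put $a=m_s$. Stop at the first of the following times: $\tau$, $s+5L/\beta$, and the time when $|M_t-M_s|$ reaches $\lambda|a|$. Until then \eqref{e:slow} gives $|m_t-a|\le C\lambda L|a|$. Consequently
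\[
W^i=(X^i-a)/|a|\quad\text{solves \eqref{e:perturbed} with }b=C\lambda L .
\]
After the stopping time we continue $W^i$ with $w^i=0$. By the exponential martingale inequality and $N\lambda^2\ge\lambda^{2-\theta}$, the stop is caused by $M$ with probability at most $C\exp(-cN\lambda^2/L)\le\lambda^\theta$. On any part of a window, Lemma~\ref{l:coupling} with accuracy $\delta/4$ gives
\begin{equation}\label{e:bad}
\E\,2^{N_{\rm bad}}\le\exp\big(C|J|\lambda^\theta L^{2\theta}\big),
\end{equation}
conditionally on the past at the time when the coupling starts.

The window $s=0$ shows that $m_t=\bx+o(1)$ for $t\le L\wedge\tau$. If $h\ge\cE(\bx)$, it follows that $\tau=\sigma=L$ with probability at least $1-CA^{-q}-o(1)$. The proposition then follows from \eqref{e:Q} as $A\to\infty$. From now on let $h<\cE(\bx)$. For small $\eta$ we then have $n\cE(m_t)>(\theta+\eta)L$ for all $t<\tau$, outside an event of probability at most $\lambda^\theta$.

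\smallskip
\textbf{Step 2: the scouts renew themselves.} Fix $\eps\in(0,\frac14)$. For integers $k\ge2$ let $G_k$ be the event that $|f_t|\le\eps|m_t|$ for all $t\in[2,k\wedge\tau)$. Thus $G_2$ is certain. We claim that, uniformly in $k$,
\begin{equation}\label{e:induction}
\PP(G_k\setminus G_{k+1})\le C\lambda^\theta .
\end{equation}
Take $\delta$ from Lemma~\ref{l:gibbs}$(b)$, with $R=2|\bx|$ and with $\eta/(2\theta+2\eta)$ in place of $\eta$. Put $\pi_k=e^{-\kappa k}+\lambda^\theta$. Since $n\cE(m_t)\ge(\theta+\eta)L$, that lemma reduces \eqref{e:induction} to the following statement. On $G_k$, outside an event of probability $C\lambda^\theta$,
\begin{equation}\label{e:counts}
N_{\rm far}\le L^{2\theta+1}N\pi_k\quad\text{and}\quad N_{\rm near}\ge L^{-C_1}N\pi_k\qquad\text{for all }t\in[k,k+1)\text{ with }t<\tau .
\end{equation}

\emph{Upper bound.} Start a window and the coupling at $s=(k-4L/\beta)_+$. An agent counted in $N_{\rm far}$ is either counted in $N_{\rm bad}$ or satisfies $\sup_{t\ge k}|Y^i_t|\ge\delta/4$. The latter events are independent given $\cF_s$. We have $\frac1N\sum_i|W^i_s|^{\theta/2}\le A^{\theta/2}$ and $e^{-4\kappa L/\beta}=\lambda^\theta$. By \eqref{e:upper}, the probabilities of these events add up to at most $CN\pi_k$. Their number $N'$ therefore satisfies $\E[2^{N'}|\cF_s]\le e^{CN\pi_k}$. By this bound, \eqref{e:bad}, and Markov's inequality, $N'+N_{\rm bad}$ exceeds $L^{2\theta+1}N\pi_k$ with probability at most $e^{-L^2}$.

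\emph{Lower bound.} Suppose that, at some time in a window, we have a set $J$ of at least $L^{-C_1}N/2$ agents with the following property. When the coupling is started at that time, each $Y^i$, $i\in J$, stays in $B_{\delta/4}(-a/|a|)$ throughout $[k,k+1]$ with conditional probability at least $\varpi$, where
\begin{equation}\label{e:varpi}
\varpi\ge cL^{2\theta+1/2}\lambda^\theta .
\end{equation}
By the binomial Chernoff bound, at least $\varpi|J|/2$ of them do so. By \eqref{e:bad} and \eqref{e:varpi}, $N_{\rm bad}\le\varpi|J|/4$. Each statement fails with probability at most $e^{-c\varpi|J|}\le e^{-L^2}$. A successful agent that is not bad satisfies $|X^i_t|\le\delta|a|/2\le\delta|m_t|$. Hence $N_{\rm near}\ge\varpi|J|/4$. We construct $J$ in two cases.

If $e^{-\kappa k}\ge L^{2\theta+1}\lambda^\theta$, then $k\le4L/\beta$. Use the window $s=0$ and the $cN$ agents in \eqref{e:initial}. By \eqref{e:lower} with $t=k-1$, we may take $\varpi=cL^{-1/2}e^{-\kappa k}$. This gives \eqref{e:varpi} and the lower bound in \eqref{e:counts}.

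Otherwise $k\ge3L/\beta$ and $\pi_k\le2L^{2\theta+1}\lambda^\theta$. Let $T_1$ be as in Lemma~\ref{l:launch}, define $T_2$ by $e^{-\beta T_2}=\lambda L^3$, and use the window starting at $s=k-1-T_2-T_1\ge2$. Set $u=a/|a|$ and
\[
z^i_t=\frac{Z^i_t+M_t-M_s}{\lambda|a|},\qquad w^i_t=\frac{\Lambda^i_tg_t+M_t-M_s}{\lambda|a|},\qquad y_t=-\frac{\bL_tg_t}{\lambda|a|} .
\]
These processes solve the equation of Lemma~\ref{l:launch}. As long as the window is not stopped and $|f|\le\eps|m|$, we have $|g|\le2|a|$ and $-u\cdot g\ge|a|/2$. The bounds required in that lemma then follow from \eqref{e:shared}. From the first time either condition fails, we continue with $w^i=0$ and $y=u$. On $G_k\cap\{k<\tau\}$ this does not happen before time $k$, unless the window was stopped by $M$.

Apply Lemma~\ref{l:launch} to the agents with $|W^i_s|\le2A$, of which there are at least $N/2$. Except with probability $2L^{C_1}/N\le\lambda^\theta$, we obtain a set $J$ of at least $L^{-C_1}N/2$ agents with
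\[
\lambda L^3\le|W^i_{s+T_1}|\le L^{C_1+1}.
\]
Start the coupling at $s+T_1$ and apply \eqref{e:lower} with $t=T_2$. Since $|\beta T_2-\log|W^i_{s+T_1}||\le2\beta T_2$ and $2\beta/\varsigma^2=\theta$, we may take
\[
\varpi=cL^{-1/2}e^{-\theta\beta T_2}=cL^{3\theta-1/2}\lambda^\theta .
\]
As $\theta>2$, this again gives \eqref{e:varpi} and the lower bound in \eqref{e:counts}. The claim \eqref{e:induction} is proved. Since $T\lambda^\theta\to0$, w.h.p.\ $|f_t|\le\eps|m_t|$ on the whole interval $[2,\tau)$.

\smallskip
\textbf{Step 3: the path of the barycenter.} Let $I_t=\int_0^t\bL\,\di s\ge\lambda t$. Apply It\^o's formula to $\log|m|$ and $m/|m|$, recalling that $\di m=\bL(f-m)\,\di t+\di M$. By \eqref{e:slow}, the second-order terms and the quadratic variations up to $\tau$ are $O(T/N)=o(1)$. The drift on $[0,2]$ contributes $O(\lambda)$. Hence, w.h.p.,
\[
\Big|\log\frac{|m_t|}{|\bx|}+I_t\Big|+\Big|\frac{m_t}{|m_t|}-\frac{\bx}{|\bx|}\Big|\le2\eps I_t+o(1)\qquad\text{for all }t\le\tau .
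\]
In particular $|m_\tau|<2|\bx|$. Since $\cE(m_\tau)\ge\theta L/n$, \eqref{e:growth} gives $|m_\tau|\ge cr$. Thus $I_\tau\le C(1+\log(1/r))$, with $C$ independent of $\eps,\eta,A$. As $n\le e^{1/\lambda}$, we get $\tau\le C\lambda^{-2}<T$. By \eqref{e:Q}, $\tau=\sigma$ with probability at least $1-CA^{-q}-o(1)$, and on this event $U_\sigma/|m_\sigma|\to0$ in probability.

If $h=0$, then $\cE_0(m_\sigma/r)=\theta+\eta+o(1)$. By homogeneity, $m_\sigma/r$ is within $C_0\eta$ of $\Gamma$.

If $h>0$, then $I_\tau\le C$, so $|m_t-e^{-I_t}\bx|\le C\eps+o(1)$ for $t\le\sigma$. Choose $\eps$ to be a sufficiently small multiple of $\eta$. Up to time $\sigma$ we have $\cE(m_t)\ge h(1+\eta/\theta)+o(1)$, with equality at $\sigma$. Therefore $e^{-I_t}$ cannot reach $s_h$, and \eqref{e:segment} gives $e^{-I_\sigma}-s_h\le C\eta$. Hence $|m_\sigma-x_h|\le C_0\eta$. In both cases we conclude by letting $A\to\infty$.
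\end{proof}

\subsection{Arrest at the critical level}
Near the critical level, scouts and crowd have comparable weights, and we no longer know where $f_t$ is. We use instead that agents of very low energy can only pull the barycenter downhill. This is the content of the next deterministic lemma, which holds for any $\Theta$.

\begin{lemma}\label{l:curve}
Given $C_0$, there is $C$ such that for every small $\eta$ there is $\delta\in(0,\eta)$ with the following property, for large $N$. Let $\tm$ be an absolutely continuous curve on $[\sigma,\tau)$ with velocity $P_t+R_t$. Assume that
\begin{itemize}
\item $\operatorname{dist}(\tm_\sigma,\Gamma)\le C_0\eta$, $\Psi_N(\tm_\sigma)\le\Theta+\eta$, and $\int_\sigma^\tau|R|\,\di t\le\delta$;
\item $P_t$ is a nonnegative combination of vectors $y-x'$ with $\Psi_N(y)\le8\eta$ and $|x'-\tm_t|\le\delta$;
\item $P_t=0$ whenever $\Psi(\tm_t)\le\Theta-7\eta$.
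\end{itemize}
Then the curve has length at most $C\eta$. On the closure of $B_{2\delta}(\tm_t)$ we have $\Psi_N\le\Theta+2\eta$ for all $t$, and $\Psi_N\le\Theta-6\eta$ whenever $\Psi(\tm_t)\le\Theta-7\eta$.
\end{lemma}

\begin{proof}
If $h>\cE(\bx)$, then $\Psi<\Theta-7\eta$ on a fixed neighborhood of $\Gamma=\{\bx\}$. So $P=0$ and the claim is clear.

Otherwise $x\cdot\nabla\Psi(x)>0$ on the compact set $\Gamma$, by regularity of $h$ or by homogeneity. Hence there are a bounded neighborhood $O$ of $\Gamma$, at positive distance from $0$, and $\delta_0>0$ such that
\[
\nabla\Psi(x)\cdot(y-x')\le-c|y-x'|\qquad\text{for }x\in O,\ |x'-x|\le\delta_0,\ |y|\le\delta_0 .
\]
By \eqref{e:growth}, $\{\Psi_N\le8\eta\}\subset B_{\delta_0}$ for small $\eta$. While the curve is in $O$, the function $\psi(t)=\max\{\Psi(\tm_t),\Theta-7\eta\}$ therefore satisfies $\psi'\le-c|P|+C|R|$ almost everywhere. This gives
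\[
\Psi(\tm_t)\le\Theta+\eta+C\delta+o(1),\qquad c\int_\sigma^t|P|\,\di s\le8\eta+C\delta+o(1).
\]
The length is thus at most $C\eta$, and for small $\eta$ the curve never leaves $O$. Finally, $\Psi_N\le\Psi(\tm_t)+C\delta+o(1)$ on $B_{2\delta}(\tm_t)$. It suffices to take for $\delta$ a small multiple of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Divide all positions by $r$. System \eqref{e:system} keeps its form, with weights proportional to $\lambda^{\Psi_N(X^i)}$. We condition on $\cF_\sigma$ and assume the conclusions of Proposition~\ref{p:approach}, including $U_\sigma=o(1)$.

Let $\tm_t=m_\sigma+\int_\sigma^t\bL g\,\di s$. Split $g=\sum_i\omega^iZ^i$ as $g^\sharp+g^\flat$, where
\[
g^\sharp=\sum_{i:\,\Psi_N(X^i)\le8\eta}\omega^iZ^i\quad\text{if }\Psi(\tm_t)>\theta-7\eta,\qquad g^\sharp=0\quad\text{otherwise.}
\]
With $\delta$ from Lemma~\ref{l:curve}, let $\tau$ be the first time after $\sigma$ at which
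\begin{equation}\label{e:three}
U_t+|M_t-M_\sigma|+\int_\sigma^t\bL|g^\flat|\,\di s\ge\delta .
\end{equation}
We show that w.h.p.\ $\tau=\infty$. Lemma~\ref{l:curve} applies on $[\sigma,\tau)$ with $P=\bL g^\sharp$ and $R=\bL g^\flat$. Together with \eqref{e:shared} and Lemma~\ref{l:gibbs}$(a)$, it gives
\begin{equation}\label{e:length}
\int_\sigma^\tau\ell\,\di t\le K\int_\sigma^\tau\bL|g|\,\di t\le C\eta,\qquad\ell\le C\lambda .
\end{equation}

At least half of the agents are within $2U$ of $m$, hence within $2\delta$ of $\tm$. By Lemma~\ref{l:curve}, all weights are therefore at most $2\lambda^{-\theta-2\eta}/N$. In both cases of the definition of $g^\sharp$, the weights occurring in $g^\flat$ are at most $2\lambda^{-\theta+6\eta}/N$. For any set $J$ of indices, H\"older's inequality gives $|\sum_J\omega^iZ^i|\le(N\max_J\omega^i)^{1/q}U$. Since $q=\theta-\eta$, we obtain
\begin{equation}\label{e:gain}
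\ell\le C\lambda^{-3\eta/q}U,\qquad\bL|g^\flat|\le C\lambda^{5\eta/q}U .
\end{equation}
The first bound and \eqref{e:moment} give $\cD U^q\le qU^{q-1}(-\gamma U+C\lambda^{-3\eta/q}\ell)$. By the concave form of \eqref{e:super} and by \eqref{e:length},
\[
\E\int_\sigma^\tau U\,\di t\le C\lambda^{-3\eta/q}.
\]

We can now bound the three terms in \eqref{e:three}. By \eqref{e:gain}, Lemma~\ref{l:moment}, and \eqref{e:length},
\[
\E\int_\sigma^\tau\bL|g^\flat|\,\di t\le C\lambda^{2\eta/q},\qquad
\E\big[\langle M\rangle_\tau-\langle M\rangle_\sigma\big]\le\frac{C\lambda^{-3\eta/q}}N,\qquad
\int_\sigma^\tau\ell^q\,\di t\le C\lambda^{q-1}.
\]
All three bounds tend to zero. By \eqref{e:super} and \eqref{e:moment}, the last one implies that $\sup_{[\sigma,\tau]}U\to0$ in probability. Hence w.h.p.\ $\tau=\infty$.

On this event $\tm_t$ and $M_t$ converge. So does $U_t$, whose limit is $0$ because $U$ is integrable in time. The agents thus have a common limit within $C\eta$ of $\Gamma$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary, $\operatorname{dist}(X_\infty/r,\Gamma)\to0$ in probability in the original variables. For $h>0$ this is the assertion. For $h=0$ we have $r\to0$ and $n\cE(X_\infty)/L=\Psi_N(X_\infty/r)\to\theta$.
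\end{proof}

Theorems~\ref{t:collapse} and \ref{t:main} together locate the threshold.

\begin{corollary}
Assume \eqref{e:shared} with $\lambda\to0$, and let $\log(1/\lambda)\ll n\le e^{1/\lambda}$. If $N\lambda^\theta=o((\log N)^{-\theta})$, the swarm settles at its initial barycenter. If $N\lambda^\theta\ge(\log N)^{C_*}$, it settles at the global minimizer.
\end{corollary}

\section{A single informed agent}\label{s:leader}

By Theorem~\ref{t:collapse}, one unit of information has no effect when it is spread evenly. We now give it to one agent, the \emph{leader}, and call the others \emph{followers}. We need one more assumption.
\begin{itemize}
\item[$(E3)$] $\cE$ is $C^2$ near $0$, and $\varsigma^2\Delta\cE(0)$ is smaller than the least eigenvalue of $\nabla^2\cE(0)$.
\end{itemize}
This condition involves neither $n$ nor $N$. It implies $\varsigma^2d<1$, hence $\theta>4$.

\begin{theorem}\label{t:leader}
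Assume $(E3)$, and let $\Lambda^1\equiv1$ and $\Lambda^j\equiv0$ for $j\ge2$. If $2\log N/n\to h\in[0,\infty]$ and $h$ is regular, the swarm settles at $x_h$. In particular, it settles at the global minimizer whenever $n/\log N\to\infty$.
\end{theorem}

We use a convex substitute for $\cE$. Let $\chi$ be a smooth cut-off equal to $1$ near $0$, let $\cE_0(x)=\frac12x\cdot\nabla^2\cE(0)x$, and set $\Phi=\cE_0+\chi(\cdot/\varrho)(\cE-\cE_0)$. As $\varrho\to0$, $\nabla^2\Phi\to\nabla^2\cE(0)$ uniformly. Fix $\varrho$ small. Then $\Phi$ is convex and comparable to $|x|^2$, and $\Phi\wedge h_0=\cE\wedge h_0$ for some $h_0>0$. By Taylor's formula and $(E3)$,
\begin{equation}\label{e:Phi}
\cD\,\Phi(X^i)\le\Phi(X^i+v^i)-\Phi(X^i)-c|v^i|^2 .
\end{equation}

\begin{lemma}\label{l:trap}
In the setting of Theorem~\ref{t:leader}, let $\bar\Phi=\frac1N\sum_i\Phi(X^i)$ and $0<\alpha<h_0$, and let $\sigma$ be a finite stopping time. With conditional probability at least $1-\bar\Phi_\sigma/\alpha$, the agents have a common limit $X_\infty$ with $\Phi(X_\infty)\le\alpha$.
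\end{lemma}

\begin{proof}
While $\bar\Phi<h_0$, the numbers $\Phi(X^i)-\bar\Phi$ and $\cE(X^i)-\bar\Phi$ have the same sign. As in Chebyshev's association inequality,
\[
\sum_i(\Phi(X^i)-\bar\Phi)e^{-n\cE(X^i)}\le e^{-n\bar\Phi}\sum_i(\Phi(X^i)-\bar\Phi)=0 .
\]
By convexity, $\Phi(f)\le\bar\Phi$ and $\Phi(m)\le\bar\Phi$. Then \eqref{e:Phi} gives $\cD\bar\Phi\le-\frac cN\sum_{j\ge2}|Z^j|^2$. By \eqref{e:super}, with the stated probability $\bar\Phi$ never reaches $\alpha$. Take $q=2$. Since $Z^1=-\sum_{j\ge2}Z^j$, we also have $\int_\sigma^\infty U^2\,\di t<\infty$ on this event.

It remains to prove consensus, with $n$ and $N$ fixed. The configurations with $\bar\Phi\le\alpha$ form a compact set, and $|g|\le U\max_i|N\omega^i-1|$. So there is $u_0>0$ such that $\ell\le\gamma U/10$ on this set whenever $U\le u_0$. Start at the first time after $\sigma$ at which $U\le u<u_0$, which is finite on our event. Until $U$ reaches $u_0$ or $\bar\Phi$ reaches $\alpha$, we have $\cD U^2\le-\gamma U^2$. Thus $U$ reaches $u_0$ first with probability at most $(u/u_0)^2$. If neither level is reached, the agents have a common limit, as in the proof of Theorem~\ref{t:collapse}. We conclude by letting $u\to0$.
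\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:leader}]
Let $L=\log N$ and $\Theta=2$. Set $D=|Z^1|$ and $V=(\sum_{j\ge2}|Z^j|^3)^{1/3}$, and let $\omega=1-\omega^1$ be the total weight of the followers. For some vector $z$ with $|z|\le V$,
\[
g=(1-\omega)Z^1+\omega z,\qquad v^1=\omega(z-Z^1),\qquad\sum_{j\ge2}|v^j|^2\le N^{1/3}V^2 .
\]
We use \eqref{e:single} with $q=3$. For $j\ge2$, Young's inequality gives
\[
\cD|Z^j|^3\le-c|Z^j|^3+CN^{-3}(D+V)^3+CN^{-5/2}V^3 .
\]
The drift of $Z^1$ is $v^1-g/N$, and $Z^1\cdot(v^1-g/N)\le\omega(-D^2+DV)$. If $\omega\ge N^{-5/3}$, then $s_1^2\le\omega((D+V)^2+V^2)$. We conclude that
\begin{gather}
\cD V^3\le-cV^3+CN^{-2}D^3,\qquad\tfrac{\di}{\di t}\langle M\rangle\le CN^{-5/3}(D+V)^2,\label{e:V}\\
\cD D^3\le\omega(-cD^3+CV^3)\qquad\text{if }\omega\ge N^{-5/3}.\label{e:D}
\end{gather}
In the same way, with constants depending only on $d$ and $\varsigma$,
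\begin{equation}\label{e:X1}
\cD|X^1|^3\le-c|X^1|^3+C|f|^3 .
\end{equation}
Below, once a property has been shown to hold on a time interval outside a small event, we kill the system when it first fails. Expectations are taken on the event of survival.

\smallskip
\textbf{Step 1: the crowd gathers.} Fix a large $A$. Let $U$ be defined with $q=2$, and stop when $U\ge A$ or $|m-m_0|\ge L^2N^{-1/2}$. Until then $|g|\le C$ by Lemma~\ref{l:gibbs}$(a)$. Hence $\cD U^2$, $\bL|g|$, and $\frac{\di}{\di t}\langle M\rangle$ are at most $C/N$. The stop thus occurs before time $L^2$ with probability at most $CA^{-2}+o(1)$, where this $C$ is independent of $A$. We discard this event and let $A\to\infty$ at the end. By \eqref{e:X1}, $\E D_t^3\le C$ for $t\le L^2$. Then \eqref{e:V} gives
\[
\E V_{L^2}^3\le CNe^{-cL^2}+CN^{-2}\to0 .
\]
If $h\ge\cE(\bx)$, we set $\sigma=L^2$ and go to Step 4. In Steps 2 and 3 we assume $h<\cE(\bx)$. Then $n\ge cL$, and $n\cE(m_t)\ge2L$ for $t\le L^2$.

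\smallskip
\textbf{Step 2: the leader finds the minimizer.} For $j\ge2$, the process $W^j=(X^j-m_0)/|m_0|$ solves \eqref{e:perturbed} on $[0,L^2]$ with $b=CL^2N^{-1/2}$. We have $N(L^2b)^\theta\to0$. By Lemma~\ref{l:coupling}, $\max_j\sup_{[0,L^2]}|W^j-Y^j|\to0$ in probability.

Let $t_\pm=(L\pm3\log L)/\kappa$. For integers $2\le k\le t_-$ we have $Ne^{-\kappa k}\ge L^3$. Lemma~\ref{l:free}, \eqref{e:initial}, and the Chernoff bounds show that, for any fixed $\delta$, w.h.p.
\[
N_{\rm near}\ge cL^{-1/2}Ne^{-\kappa k},\qquad N_{\rm far}\le CNe^{-\kappa k}\qquad\text{on }[k,k+1],\text{ for all such }k .
\]
Apply Lemma~\ref{l:gibbs}$(b)$ with $\eta=\frac12$. For any fixed $\eps>0$, w.h.p.\ $|f|\le\eps$ on $[2,t_-]$. By \eqref{e:X1},
\begin{equation}\label{e:found}
\E\,\Phi(X^1_{t_-})\le C\eps^2+o(1).
\end{equation}
Furthermore, \eqref{e:upper} and Markov's inequality give the following, w.h.p.\ and for any fixed $\delta$. During $[t_-,t_+]$, at most $L^4$ followers lie outside $B_\delta(m_t)$, and they satisfy $|X^j|\le CL^4$. During $[t_+,L^2]$ there are none.

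\smallskip
\textbf{Step 3: the leader waits for the crowd.} Put $h_\eta=h(1+\eta/4)$ if $h>0$, and $h_\eta=\eta$ if $h=0$, with $\eta$ so small that $h_\eta<\cE(\bx)$. Let
\[
\sigma=\inf\{t\ge L^2:\cE(m_t)\le h_\eta\}.
\]
Fix $T$ with $\cE(e^{-T}\bx)<h_\eta$. Take $\alpha<h_0/2$ and $\delta$ so small that $\cE\ge h+2\alpha$ on $B_\delta(x)$ whenever $|x|\le2|\bx|$ and $\cE(x)\ge h_\eta$. Let $\tau$ be the minimum of $\sigma$, $TN$, the first time after $t_-$ at which $\Phi(X^1)\ge\alpha$ or $|m|\ge2|\bx|$, and the first time after $L^2$ at which $V\ge\delta$.

On $[t_-,\tau)$ we have $\cE(X^1)=\Phi(X^1)\le\alpha$, and
\[
\Phi(f)-\Phi(X^1)\le\sum_{j\ge2}\omega^j\big(\Phi(X^j)-\Phi(X^1)\big),\qquad\omega^j\le e^{-n(\cE(X^j)-\cE(X^1))}.
\]
Each follower in $B_\delta(m)$ has weight at most $e^{-n(h+\alpha)}\le N^{-2-c}$. Other followers exist only before $t_+$. Among them, those with $\cE(X^j)\le\cE(X^1)+20\log L/n$ satisfy $\Phi(X^j)=\cE(X^j)$ and contribute at most $20\log L/n$ in total. The rest contribute at most $L^4\cdot L^{-20}\cdot CL^8$. By \eqref{e:Phi},
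\[
\cD\,\Phi(X^1)\le CN^{-1-c}+C\,\frac{\log L}L\,\mathbf 1_{\{t\le t_+\}} .
\]
The integral of the right-hand side over $[t_-,TN]$ tends to zero. By \eqref{e:super} and \eqref{e:found}, $\Phi(X^1)$ reaches $\alpha$ by time $\tau$ with probability at most $C\eps^2/\alpha+o(1)$. This is negligible, because $\eps$ is arbitrary.

On $[L^2,\tau]$ we have $D\le C$. By \eqref{e:V} and \eqref{e:super}, both $V$ and $M-M_{L^2}$ tend to zero uniformly on this interval, in probability. Also $\Phi(f)\le\alpha+o(1)$ there. Solving $\di m=N^{-1}(f-m)\,\di t+\di M$, we find
\[
|m_t-e^{-t/N}\bx|\le C\sqrt\alpha+o(1)\qquad\text{for }L^2\le t\le\tau .
\]
If $\alpha$ is small in terms of $\eta$, it follows that w.h.p.\ $\tau=\sigma$.

If $h=0$, then $\bar\Phi_\sigma\le\eta+o(1)$. We apply Lemma~\ref{l:trap} at the level $\sqrt\eta$ and let $\eta\to0$. This proves the theorem for $h=0$. If $h>0$, then \eqref{e:segment} gives $|m_\sigma-x_h|\le C_0\eta$, as at the end of the proof of Proposition~\ref{p:approach}.

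\smallskip
\textbf{Step 4: for $h>0$, the crowd absorbs the leader.} In all remaining cases, we have $|m_\sigma-x_h|\le C_0\eta$, $\Psi_N(m_\sigma)\le2+\eta$, and $V_\sigma=o(1)$, while $D_\sigma$ is bounded in probability. We condition on $\cF_\sigma$ and assume $D_\sigma\le C$.

Let $\tm_t=m_\sigma+N^{-1}\int_\sigma^tg\,\di s$. Call a time \emph{active} if $\Psi_N(X^1)\le8\eta$ and $\Psi(\tm)>2-7\eta$. Set $g^\sharp=(1-\omega)Z^1$ at active times, $g^\sharp=0$ otherwise, and $g^\flat=g-g^\sharp$. With $\delta$ from Lemma~\ref{l:curve}, let $\tau$ now be the first time after $\sigma$ at which
\[
V_t+|M_t-M_\sigma|+\frac1N\int_\sigma^t|g^\flat|\,\di s\ge\delta .
\]
Lemma~\ref{l:curve} applies before $\tau$, and all followers lie in $B_{2\delta}(\tm)$. The weights are proportional to $N^{-\Psi_N(X^i)}$. Therefore, for small $\eta$,
\[
\omega\ge\tfrac14N^{-1-2\eta}\ \text{ at all times},\qquad\omega\ge\tfrac14N^{-1+6\eta}\ \text{ at inactive times.}
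\]
Let $Q=D^3+C'V^3$ with $C'$ large. By \eqref{e:V} and \eqref{e:D}, $\cD Q\le-c\omega Q$. The concave form of \eqref{e:super} gives $\E\int_\sigma^\tau\omega Q^p\,\di t\le C$ for $p\in\{\frac13,\frac23,1\}$. At active times $|g^\flat|\le\omega V$, and at inactive times $|g^\flat|\le D+V\le CN^{1-6\eta}\omega Q^{1/3}$. Hence
\[
\frac1N\E\int_\sigma^\tau|g^\flat|\,\di t\le CN^{-6\eta},\quad
\E\big[\langle M\rangle_\tau-\langle M\rangle_\sigma\big]\le CN^{-2/3+2\eta},\quad
\frac1{N^2}\E\int_\sigma^\tau D^3\,\di t\le CN^{-1+2\eta}.
\]
By \eqref{e:V} and \eqref{e:super}, the last bound implies that $\sup_{[\sigma,\tau]}V\to0$ in probability. Thus w.h.p.\ $\tau=\infty$. On this event $Q_t\to0$, because $Q$ converges and $\omega$ is bounded below. Moreover, $m_t$ converges to a point within $C\eta$ of $x_h$. Since $\eta$ is arbitrary, the swarm settles at $x_h$.
\end{proof}

\end{document}
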